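# The critical dimension for distributionally robust conditional quantile prediction with a balanced fixed design

Claude

*Autonomous unpublished manuscript*

**Public summary**

- Fixed-design quantile prediction is studied when every response has its own unknown error law.
- For smooth error densities and balanced designs with $q\le N^{1-\gamma}$ features, the minimax loss of accuracy relative to least squares is determined up to a factor $N^{o(1)}$.
- Below a critical dimension, a jackknifed estimator recovers the classical normal limit of regression quantiles.

**Abstract:** We consider a linear quantile model with $N$ fixed feature vectors in $\mathbb R^q$. The errors are independent but need not be identically distributed. They have bounded first moments, and near the quantile their densities are bounded below and have $s\ge1$ bounded derivatives. Suppose that all leverages are comparable to $q/N$ and that $q\le N^{1-\gamma}$ for a fixed $\gamma>0$. For every such design, we prove that the minimax prediction error in the worst direction exceeds the least squares benchmark by the factor $1+(q^{s+1}/N^s)^{1/2}$, up to $N^{o(1)}$. The critical dimension is therefore $N^{s/(s+1)}$. Our estimator is asymptotically normal with the usual sandwich variance when $q\log N=o(N^{s/(s+1)})$. The lower bound comes from an inequality that holds for every full-rank design and every prediction point. We do not claim that the estimator runs in polynomial time.

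**Keywords:** conditional quantile prediction; fixed design; distributional robustness; finite-sample guarantee; minimax lower bound

**2020 Mathematics Subject Classification:** 62G08; 62C20; 90C17

## 1 Introduction

The regression quantiles of Koenker and Bassett [1] are the sample average approximation (SAA) solution of the quantile prediction problem. For predetermined features, Qi et al. [2] proposed an alternative: fit ordinary least squares (OLS), then optimize over a Wasserstein ball around the residuals. Cheng and Xie [3] extended this method to Wasserstein distances of general order and reported large gains over SAA. The regression term in their guarantee at a point $x$ is of order $\sqrt{h(x)}$, where $h(x)=x^\top(X^\top X)^{-1}x$, however many features there are. This relies on identically distributed errors. As Zhang et al. [4] point out, that model forces all quantile levels to share one slope. We ask when the accuracy $\sqrt{h(x)}$ survives if each response has its own error law.

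Earlier answers concern particular estimators. Welsh [5] and He and Shao [6] obtained asymptotic normality of regression quantiles when $q^3/N\to0$, up to logarithms. He et al. [7] reached $q^{8/3}/N\to0$ for smoothed quantile regression with a random design. In panels with $n$ units and $T$ periods, the condition of Kato et al. [8] was weakened to roughly $n/T\to0$ by Galvao et al. [9], and bias correction covers $n\asymp T$ [10]. Lei et al. [11] allow $q\asymp N$ for smooth losses under structural conditions on the design. To our knowledge, it was not known how many features the quantile model itself permits.

We determine this number for every balanced design, meaning one whose leverages are all comparable to $q/N$, in the range $q\le N^{1-\gamma}$. Let the errors have bounded first moments, and let their densities be bounded below and have $s$ bounded derivatives near the quantile. Then least squares accuracy is attainable at every $x$ when $q\le N^{s/(s+1)}/\log N$. When $q\ge N^{s/(s+1)+\delta}$, there are points where no method attains it. For a well-identified coefficient of a bounded feature, the minimax error is
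$$N^{-1/2}+(q/N)^{(s+1)/2}$$
up to a factor $N^{o(1)}$.

Rates of this form are familiar for smooth functionals of a Gaussian mean [12,13]. Our bias correction follows that literature, higher-order influence functions [14], and the split-sample jackknife [15]. The additional difficulty is that a fixed design can concentrate the bias of a pilot estimator on a few rows, where Taylor expansion fails. We remove these spikes by pairwise tests in the manner of Birgé [16].

The lower bound compares two mixtures, as in Ref. [17]. It hides a periodic modulation in the errors, an idea also found in Ref. [18]. Linear relations among the rows could reveal this modulation, so we choose the frequencies to exclude short relations of odd length. That choice is inspired by Erdős's construction of sum-free sets [19] and Ruzsa's niveau sets [20].

Section 2 sets up the problem. Section 3 constructs the estimator, and Section 4 proves its guarantee. Section 5 proves the lower bound and derives the critical dimension. Section 6 discusses what remains open.

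## 2 Problem formulation

### 2.1 Fixed design and leverage

We observe
$$y_i=x_i^\top\beta+\varepsilon_i,\qquad i=1,\dots,N,$$
where the rows $x_i^\top$ of the $N\times q$ matrix $X$ are fixed and $\beta\in\mathbb R^q$ is unknown.

**Assumption 1.** $X$ has rank $q$.

Let $H=X(X^\top X)^{-1}X^\top$, $h_i=H_{ii}$ and $\bar h=\max_ih_i$. Then $\sum_ih_i=q$ and $\sum_jH_{ij}^2=h_i$. We call the design *$\kappa$-balanced* if $q/(\kappa N)\le h_i\le\kappa q/N$ for all $i$.

### 2.2 Conditional quantile prediction with model uncertainty

Fix $\alpha\in(0,1)$, an integer $s\ge1$, and constants $M\ge4$ and $0<f_0\le\alpha_*/8$, where $\alpha_*=\min\{\alpha,1-\alpha\}$.

**Definition 1.** The uncertainty set $\mathcal P$ consists of the distribution functions $F$ such that $F(0)=\alpha$, $\int|t|\,dF(t)\le M$, and $F$ is $s+1$ times continuously differentiable on $[-1,1]$, with
$$F'\ge f_0,\qquad |F^{(j)}|\le M\quad(1\le j\le s+1)$$
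on that interval.

**Assumption 2.** The errors are independent, and $\varepsilon_i$ has an unknown law $F_i\in\mathcal P$.

The conditional $\alpha$-quantile at $x$ is thus $x^\top\beta$. Write $f_i=F_i'(0)$ and $A=\sum_if_ix_ix_i^\top$.

**Definition 2.** The minimax error $r^*(x)$ is the infimum of those $r$ for which some, possibly randomized, predictor $\hat y$ satisfies
$$\sup_{\beta}\ \sup_{F_1,\dots,F_N\in\mathcal P}\mathbb P\{|\hat y-x^\top\beta|>r\}\le1/3 .$$

This error also determines the out-of-sample cost. Let the new error have law $F\in\mathcal P$, and put $d=\hat y-x^\top\beta$. The excess expected check loss is $\int_0^d(F(t)-\alpha)\,dt$, which lies between $\frac{f_0}2\min\{d^2,|d|\}$ and $\frac M2d^2$.

Constants $c,C$ depend only on the parameters of $\mathcal P$ and, where they occur, on $\gamma,\delta,\kappa$. Unmarked norms are Euclidean or operator norms.

### 2.3 Auxiliary results

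**Lemma 1.** (Matrix Bernstein inequality [21]) Let $Z_i$ be independent, centered, symmetric $q\times q$ matrices with $\|Z_i\|\le a$ and $\|\sum_i\mathbb EZ_i^2\|\le v$. Then
$$\mathbb P\Big\{\Big\|\sum_iZ_i\Big\|\ge t\Big\}\le2q\exp\Big(-\frac{t^2}{2v+2at/3}\Big).$$

**Lemma 2.** (Dual Sudakov inequality [22, Section 3.3]) For any norm $\|\cdot\|_*$ on $\mathbb R^q$, the Euclidean ball of radius $R$ has a $t$-net $\mathcal N$ in that norm with $\log|\mathcal N|\le C(R\,\mathbb E\|g\|_*/t)^2$, where $g$ is standard Gaussian.

**Lemma 3.** (Polarization) For nonempty $J\subset\{1,\dots,s\}$, let $\nu_J=(-1)^{s-|J|}|J|^s/s!$, and let $z_J$ be the average of $(z_k)_{k\in J}$. For $0\le j\le s$,
$$\sum_J\nu_Jz_J^{\,j}=\binom sj^{-1}\sum_{k_1<\dots<k_j}z_{k_1}\cdots z_{k_j}.$$

**Proof.** Apply the polarization identity to the homogeneous polynomial $t^{s-j}z^j$ at the points $(1,z_1),\dots,(1,z_s)$. ∎

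## 3 Construction of the estimator

Sections 3 and 4 use one more assumption.

**Assumption 3.** $\bar h\le N^{-\gamma}$ for a fixed $\gamma>0$.

After a change of coordinates, assume $X^\top X=I$. Then $h(x)=\|x\|^2$ and $f_0I\preceq A\preceq MI$. Put
$$L=\log N,\qquad u=\bar h^{1/7},\qquad \Gamma=\Big(\sum_i(h_iL)^{s+1}\Big)^{1/2}.$$
We take $N$ large, so that $C\sqrt{\bar hL}\le u^2$ and $CL^2u\le1$ for each of the finitely many constants below. Define the set of *flat* vectors
$$\mathcal F_R=\Big\{e:\ \|e\|\le2R,\ \ \sum_i(x_i^\top e)^2\,1\{|x_i^\top e|>u\}\le u^4R^2\Big\}.$$

The estimator has $n=\lceil21/\gamma\rceil+1$ stages. A stage-$j$ estimator uses $B_j$ blocks of data, where $B_0=1$ and $B_{j+1}=(s+1)(B_j+1)+2$. Assign the rows independently and uniformly to $B=B_n$ blocks. Both $n$ and $B$ are constants. Set
$$R_0=C_0N^3,\qquad R_{j+1}=C_{j+1}(1+uR_j+\Gamma),\tag{1}$$
with sufficiently large constants $C_j$.

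A stage-0 estimator is OLS on one block, or zero if that block is singular. To build a stage-$(j+1)$ estimator, put $R=R_j$ and compute $s+1$ stage-$j$ estimators on disjoint sets of blocks. Then carry out three steps.

**Step 1. Removing spikes.** Treat each of the $s+1$ estimators, say $b$, with its own fresh block $I$.

For each scale $\theta\in\{u,2u,4u,\dots\}$ with $\theta\le2R\sqrt{\bar h}$, fix a $\theta/8$-net $\mathcal N_\theta$ of the ball of radius $R$ in the norm $\|X\cdot\|_\infty$. Since $\mathbb E\|Xg\|_\infty\le C\sqrt{\bar hL}$, Lemma 2 allows
$$\log|\mathcal N_\theta|\le CE_\theta,\qquad E_\theta:=R^2\bar hL/\theta^2\ge L/4 .\tag{2}$$
For each ordered pair $w,w'\in\mathcal N_\theta$, let
$$T(w,w')=\{i:\ x_i^\top(w'-w)\ge\theta/2\}.$$
The pair is *tested* if $|T(w,w')|\ge C_*E_\theta/u^2$, where $C_*$ is a large constant. The test computes the fraction of $i\in T(w,w')\cap I$ for which $y_i\le x_i^\top(b-(w+w')/2)$. It eliminates $w$ if this fraction exceeds $\alpha$, and eliminates $w'$ otherwise.

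Choose $v$ with $\|v\|\le R$ such that, at every scale, no eliminated point $w$ satisfies $\|X(v-w)\|_\infty\le\theta/8$. Take $v=0$ if there is no such vector. Replace $b$ by $b-v$, and call the resulting estimators $b_0,b_1,\dots,b_s$.

**Step 2. Estimating the Hessian.** On a fresh block $I'$, compute
$$A'=\frac B{2u}\sum_{i\in I'}x_ix_i^\top1\{|y_i-x_i^\top b_0|\le u\}.$$
Let $\hat A$ minimize $\sup_{e\in\mathcal F_R}\|(\hat A-A')e\|$ over symmetric matrices with $f_0I\preceq\hat A\preceq MI$.

**Step 3. A jackknifed Newton step.** For nonempty $J\subset\{1,\dots,s\}$, let $b_J$ be the average of $(b_k)_{k\in J}$, and put $\bar b=b_{\{1,\dots,s\}}$. On a fresh block $I''$, compute
$$U=B\sum_{i\in I''}x_i\sum_J\nu_J\big(1\{y_i\le x_i^\top b_J\}-\alpha\big),\qquad b^+=\bar b-\hat A^{-1}U .$$
The stage-$(j+1)$ estimator is $b^+$.

Finally, let $\hat\beta$ be the average of the stage-$n$ estimators over the $B$ cyclic relabelings of the blocks. Each block then serves as the last block $I''$ exactly once.

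## 4 Finite-sample guarantee

In this section, "with high probability" means with probability at least $1-CN^{-2}$. For a block $I$, write $A_I=B\sum_{i\in I}f_ix_ix_i^\top$. With high probability, the partition satisfies
$$\|A_I-A\|\le u,\qquad |T\cap I|\ge|T|/(2B)\tag{3}$$
for every block $I$ and every set $T$ tested at any stage. The first bound follows from Lemma 1 with $a,v\le C\bar h$. The second fails for a given $T$ with probability at most $e^{-|T|/(8B)}$. The tested sets are deterministic, so (2) permits a union bound.

We now condition on a partition satisfying (3). Data in different blocks are then independent.

Call a random vector $\zeta$ *sub-Gaussian* if $\mathbb Ee^{a^\top\zeta}\le e^{C\|a\|^2}$ for all $a$. By Hölder's inequality, a sum of boundedly many such vectors is sub-Gaussian. With high probability, such a vector satisfies
$$|x_i^\top\zeta|\le C\sqrt{h_iL}\le u^2\quad\text{for all }i.\tag{4}$$
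We say that an estimator $b$ has *level $R$* if $b-\beta=\zeta+r$, where $\zeta$ is sub-Gaussian and $\|r\|\le R$ with high probability. Here $\zeta$ and $r$ may depend on the true parameters, but on no data other than those used by $b$.

In the next three lemmas, the $s+1$ estimators entering Step 1 have level $R$.

**Lemma 4.** After Step 1, $b_k-\beta=\zeta_k+e_k$ for $0\le k\le s$, where the $\zeta_k$ are independent and sub-Gaussian, and $e_k\in\mathcal F_R$ with high probability.

**Proof.** Condition on the data behind $b=\beta+\zeta+r$, and suppose that (4) holds and $\|r\|\le R$. Say that a net point is *near* a vector if their distance in $\|X\cdot\|_\infty$ is at most $\theta/8$.

Suppose that $(w,w')$ is tested and $w'$ is near $r$. For $i\in T(w,w')$,
$$x_i^\top\big(b-\tfrac12(w+w')-\beta\big)\ge\theta/4-\theta/8-u^2\ge u/16 .$$
Each indicator in the test therefore has mean at least $\alpha+f_0u/16$. By (3) and Hoeffding's inequality, this test eliminates $w'$ with probability at most $e^{-cC_*E_\theta}$. The case in which $w$ is near $r$ is symmetric. There are $O(L)$ scales, so (2) shows that with high probability no point near $r$ is eliminated. In particular, $r$ is an admissible choice of $v$.

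At each scale, take $w$ near the chosen $v$ and $w'$ near $r$. Neither is eliminated, so neither $(w,w')$ nor $(w',w)$ was tested. Hence $e=r-v$ satisfies
$$\#\{i:|x_i^\top e|\ge\theta\}\le2C_*E_\theta/u^2 .$$
Since $|x_i^\top e|\le2R\sqrt{\bar h}$, summing over the scales gives
$$\sum_i(x_i^\top e)^21\{|x_i^\top e|>u\}\le CR^2\bar hL^2/u^2\le u^4R^2 .$$
The vectors $\zeta_k$ are unchanged by Step 1 and depend on disjoint blocks. ∎

**Lemma 5.** With high probability, $\|(\hat A-A)e\|\le CuR$ for all $e\in\mathcal F_R$.

**Proof.** Condition on the data behind $b_0$, with $e_0\in\mathcal F_R$ and (4) holding for $\zeta_0$. Lemma 1, with $a\le C\bar h/u$ and $v\le C\bar h/u^2$, gives $\|A'-\mathbb EA'\|\le u$ with high probability. Here
$$\mathbb EA'=B\sum_{i\in I'}f_i'x_ix_i^\top,\qquad f_i'=\frac{\mathbb P\{|y_i-x_i^\top b_0|\le u\}}{2u}.$$
Let $T=\{i:|x_i^\top e_0|>u\}$, so that $|T|\le u^2R^2$. We have $|f_i'-f_i|\le Cu$ off $T$ and $|f_i'-f_i|\le C/u$ on $T$. For $e\in\mathcal F_R$,
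$$\sum_{i\in T}(x_i^\top e)^2\le u^2|T|+u^4R^2\le2u^4R^2 .$$
Because $\|X\|=1$, it follows that $\|(\mathbb EA'-A_{I'})e\|\le CuR$. Together with (3), this gives $\|(A'-A)e\|\le CuR$. The matrix $A$ is a competitor in the definition of $\hat A$, so the triangle inequality finishes the proof. ∎

**Lemma 6.** We have $b^+-\beta=\zeta^++r^+$, where $\zeta^+$ is sub-Gaussian and $\|r^+\|\le C(uR+\Gamma)$ with high probability.

**Proof.** Let $\bar U$ be the conditional mean of $U$ given all blocks other than $I''$, and put $\Xi=U-\bar U$. Let $z_{ik}=x_i^\top\zeta_k$ and $d_i=\max_{1\le k\le s}|x_i^\top e_k|$. A subscript $J$ denotes an average over $J$, and $\bar\zeta,\bar e$ are the averages over $\{1,\dots,s\}$.

Work on the event of (4) and Lemma 4. For $|z|\le1/2$ and every real $d$, we have $|F_i(z+d)-F_i(z)|\le M|d|$. Combining this with the bound on $F_i''$ gives
$$\big|F_i(z_{iJ}+x_i^\top e_J)-F_i(z_{iJ})-f_ix_i^\top e_J\big|\le C\big(u+1\{d_i>u\}\big)d_i .$$
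As a vector indexed by $i$, the right side has norm at most $CuR$, by flatness.

Next, replace $F_i(z_{iJ})$ by its Taylor polynomial of degree $s$ at zero. By (4), the vector of remainders has norm at most $C\Gamma$. Lemma 3 now gives
$$\bar U=A_{I''}(\bar\zeta+\bar e)+B\sum_{i\in I''}x_iP_i+r',\qquad\|r'\|\le C(uR+\Gamma).$$
Here $P_i$ is a linear combination, with bounded deterministic coefficients, of the products $z_{ik_1}\cdots z_{ik_j}$ with $j\ge2$ and $k_1<\dots<k_j$.

In each product, truncate every factor except the last to $[-u,u]$, and call the result $\tilde P_i$. On our event $\tilde P_i=P_i$. Define, on the whole probability space,
$$\zeta^+=(I-\hat A^{-1}A_{I''})\bar\zeta-B\hat A^{-1}\sum_{i\in I''}x_i\tilde P_i-\hat A^{-1}\Xi .\tag{5}$$
On our event, $r^+=\hat A^{-1}(\hat A-A_{I''})\bar e-\hat A^{-1}r'$. Lemma 5 and (3) give the stated bound on its norm.

It remains to show that $\zeta^+$ is sub-Gaussian. The matrix $\hat A$ is independent of $\zeta_1,\dots,\zeta_s$, and $\|\hat A^{-1}\|\le1/f_0$. The inner product of a fixed vector $a$ with the first two terms of (5) is therefore a sum of boundedly many expressions $a'^\top\zeta_k$, with $a'$ independent of $\zeta_k$ and $\|a'\|\le C\|a\|$. Conditioning on $a'$ gives the required bound for each. The last term of (5) is handled by Hoeffding's lemma, conditionally on the other blocks. ∎

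**Theorem 1.** (Finite-sample guarantee and normal limit) Suppose that Assumptions 1–3 hold.

(i) For every $x$ and $\eta\in(0,1)$, with probability at least $1-\eta-CN^{-2}$,
$$|x^\top(\hat\beta-\beta)|\le C\sqrt{h(x)}\,\Big(\sqrt{\log(2/\eta)}+\Gamma\Big).$$

(ii) Along any sequence of designs, error laws and nonzero $x$ with $N\to\infty$ and $\Gamma\to0$,
$$\frac{x^\top(\hat\beta-\beta)}{\sqrt{\alpha(1-\alpha)\,x^\top A^{-1}X^\top XA^{-1}x}}\ \xrightarrow{d}\ \mathcal N(0,1).$$
The matrix $A$ may be replaced by a last-stage estimate $\hat A$.

**Proof.** (i) Bounded $N$ is covered by enlarging $C$. By Markov's inequality, $\sum_i|\varepsilon_i|\le N^3$ with high probability. By (3), the Gram matrix of each block is at least $cI$. Thus stage 0 has level $R_0$, with $\zeta=0$. By Lemma 6 and (1), stage $j$ has level $R_j$.

Since $u^{n-1}N^3\le1$, both $R_{n-1}$ and $R_n$ are at most $C(1+\Gamma)$. Averaging over the relabelings preserves the level. The sub-Gaussian tail bound gives (i).

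(ii) In the last stage $R=R_{n-1}$ is bounded, so $\mathcal F_R$ is eventually the whole ball of radius $2R$. Lemma 5 then gives $\|\hat A-A\|\le Cu$ with high probability.

We examine (5) in the direction $x$. The vectors $a'$ in the proof of Lemma 6 now have norm at most $Cu\|x\|$. So the first two terms contribute $O_{\mathbb P}(u\|x\|)$.

For the third term, put $\Xi_0=B\sum_{i\in I''}x_i(1\{\varepsilon_i\le0\}-\alpha)$. Given the other blocks, and on their good event, each indicator $1\{y_i\le x_i^\top b_J\}$ differs from $1\{\varepsilon_i\le0\}$ with probability at most $Cu$. Since $\sum_J\nu_J=1$, the conditionally centered variable $x^\top\hat A^{-1}(\Xi-\Xi_0)$ has conditional variance at most $Cu\|x\|^2$. By independence, $x^\top(\hat A^{-1}-A^{-1})\Xi_0=O_{\mathbb P}(u\|x\|)$.

Also $\|r^+\|=o_{\mathbb P}(1)$. Averaging over the relabelings yields
$$x^\top(\hat\beta-\beta)=\sum_{i=1}^Nx^\top A^{-1}x_i\big(\alpha-1\{\varepsilon_i\le0\}\big)+o_{\mathbb P}(\|x\|).$$
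The largest squared coefficient is at most $\bar h$ times the sum of the squared coefficients, so Lindeberg's theorem applies. The last claim follows from $\|\hat A-A\|=o_{\mathbb P}(1)$. ∎

## 5 Minimax lower bound

### 5.1 Frequencies without short odd relations

**Lemma 7.** Fix an integer $m\ge1$ and $\delta_0>0$, and let $N$ be large. Given at most $N$ unit vectors $a_i$ in a Euclidean space, there are numbers $\lambda_i\in[1,N^{\delta_0}]$ such that
$$\Big\|\sum_{i\in J}\pm\lambda_ia_i\Big\|\ge1$$
for every choice of signs and every set $J$ of odd cardinality at most $m$.

**Proof.** Put $d=m\lceil4/\delta_0\rceil$ and $\eta=N^{-\delta_0/2}$.

We first prove a quantitative form of Kronecker's theorem. There are constants $K_0,C$, depending only on $d$ and $m$, with the following property. Suppose that $d'\le d$ and $|\sum_{l\le d'}k_lt_l|\ge\eta$ for every nonzero integer vector $k$ with $\|k\|_\infty\le K_0$. Then some $\tau\in[0,C/\eta]$ puts every $\tau t_l$ within $1/m$ of $\pi$ modulo $2\pi$.

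To see this, use Weierstrass approximation to fix a real trigonometric polynomial on the $d'$-torus that has positive mean and is negative outside the target box. Let $K_0$ bound the degrees of these polynomials. The average of the polynomial at $(\tau t_l)_l$ over $0\le\tau\le\tau_0$ differs from its mean by $O(1/(\tau_0\eta))$. It is therefore positive for $\tau_0=C/\eta$, which proves the property.

Now take independent standard Gaussian vectors $g_1,\dots,g_d$, and put $t_{il}=\langle a_i,g_l\rangle$. Call $l$ *bad for $i$* if $|\sum_{l'\le l}k_{l'}t_{il'}|<\eta$ for some integer vector with $\|k\|_\infty\le K_0$ and $k_l\ne0$. Given $g_1,\dots,g_{l-1}$, this has probability at most $C\eta$. Hence $i$ has at least $d/m$ bad indices with probability at most $C\eta^{d/m}\le CN^{-2}$.

With probability tending to one, the projection of every $g_l$ on the span of any $m$ or fewer of the $a_i$ has norm at most $\log N$. Fix a realization with this property in which every $i$ has fewer than $d/m$ bad indices.

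For each $i$, the indices that are not bad satisfy the hypothesis above, as one sees by taking the largest index with a nonzero coefficient. Let $\tau_i\le C/\eta$ be the resulting number, and set $\lambda_i=\tau_i\log N\le N^{\delta_0}$.

If $|J|\le m$, some $l$ is bad for no $i\in J$. If $|J|$ is odd, then $\langle\sum_{i\in J}\pm\tau_ia_i,g_l\rangle$ is within $1$ of an odd multiple of $\pi$. Its modulus exceeds $1$, and the projection bound gives the claim. Singletons $J$ show that $\lambda_i\ge1$. ∎

### 5.2 A lower bound for every design

Define
$$\Lambda(x)=\max\big\{x^\top\Delta:\ |x_i^\top\Delta|\le h_i^{(s+1)/2}\text{ for all }i\big\}.$$

**Theorem 2.** Under Assumptions 1 and 2, for every $\delta>0$ there is $c>0$ such that, for every design and every $x$,
$$r^*(x)\ge c\,\big(\sqrt{h(x)}+N^{-\delta}\Lambda(x)\big).$$

**Proof.** *Step 1: the first term.* Put $\varphi=\alpha_*/4$. For $|a|\le1/2$, let $G_a$ have density $\varphi$ on $[-2,2]$ and masses
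$$\alpha-2\varphi-\varphi a\ \text{ at }-3,\qquad 1-\alpha-2\varphi+\varphi a\ \text{ at }3 .\tag{6}$$
Its $\alpha$-quantile is $a$, and the corresponding error law belongs to $\mathcal P$. Also $\chi^2(G_a\|G_0)\le a^2/8$.

Choose $\Delta$ with $\|X\Delta\|=1/2$ and $x^\top\Delta=\sqrt{h(x)}/2$. The laws $\prod_iG_{x_i^\top\Delta}$ and $G_0^N$ have $\chi^2$-divergence at most $e^{1/32}-1$, so their total variation distance is below $1/3$. Hence $r^*(x)\ge\sqrt{h(x)}/4$.

Since $\Lambda(x)\le\sqrt{Nh(x)}$, this settles bounded $N$. We may therefore assume that $N$ is large and that $N^{-\delta}\Lambda(x)\ge\sqrt{h(x)}>0$. Rows with $h_i=0$ receive the law $G_0$ and are ignored.

*Step 2: two priors.* Put
$$D=3s+10,\qquad K=N^{\delta/D},\qquad m=\lceil2D/\delta\rceil .$$
Let $a_i$ be the $i$th column of $H$ divided by $\sqrt{h_i}$. These are unit vectors, and their correlations $\varrho_{ij}=\langle a_i,a_j\rangle$ satisfy
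$$\sum_jh_j\varrho_{ij}^2=1.\tag{7}$$
Take $\lambda_i\in[1,K]$ from Lemma 7, and set $\omega_i=K^2\lambda_i/\sqrt{h_i}$. Let $\Delta$ attain $\Lambda(x)$, and put $v=K^{-D}X\Delta$.

Draw $\mu\sim\mathcal N(0,K^{-2}H)$. Under the hypothesis $\sigma\in\{-1,1\}$, define $\beta$ by $X\beta=\mu+\sigma v$. Fix a smooth function $\chi$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Given $\mu$, let the $y_i$ be independent, with distribution functions $G_{\mu_i}-\sigma W_i$, where
$$W_i(t)=\varphi v_i\,\chi\big(t/\sqrt{h_i}\big)\,\frac{\cos(\omega_i(t-\mu_i))}{\cos(\omega_iv_i)} .$$
We have $|\omega_iv_i|\le1$ and, for $1\le j\le s+1$,
$$\|W_i^{(j)}\|_\infty\le C|v_i|\omega_i^j\le CK^{3j-D}\le CK^{-7}.$$
With probability $1-o(1)$, we have $|\mu_i|\le\sqrt{h_i}/4$ for all $i$. On this event,
$$(G_{\mu_i}-\sigma W_i)(\mu_i+\sigma v_i)=\alpha+\sigma\varphi v_i-\sigma\varphi v_i=\alpha ,$$
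so all the error laws belong to $\mathcal P$.

Under either prior, $x^\top\beta$ has mean $\sigma N^{-\delta}\Lambda(x)$ and standard deviation $\sqrt{h(x)}/K$. If $r^*(x)<N^{-\delta}\Lambda(x)/2$, the sign of a suitable predictor would therefore recover $\sigma$ with probability at least $2/3-o(1)$. It suffices to show that the two mixtures are at total variation distance $o(1)$.

*Step 3: reduction to marked rows.* Let $z=\mu+K^{-1}g$, with $g$ an independent standard Gaussian vector. In the masses (6), replace $\mu_i$ by $z_i$ truncated to $[-1,1]$. For $|\mu_i|\le1/4$, the truncated variable has mean $\mu_i+O(e^{-K^2/4})$. This replacement changes each mixture by $o(1)$, and the new experiment is defined for every $\mu$.

Let $w_i=C|v_i|\omega_i$ bound $|W_i'|$ uniformly in $\mu_i$. Split off from the law of $y_i$ the component with density $2w_i-\sigma W_i'$ on $[-\sqrt{h_i},\sqrt{h_i}]$. Call row $i$ *marked* when $y_i$ is drawn from this component. Since $\int W_i'=0$ and $s\ge1$, the marking probability is
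$$p_i=4w_i\sqrt{h_i}\le CK^{3-D}h_i^{(s+1)/2}\le K^{-9}h_i .\tag{8}$$
It does not depend on $\mu$, $z$ or $\sigma$.

Reveal $z$ and the marked set $S$. Given these, the unmarked responses are independent of the marked ones, and their law does not depend on $\sigma$. Moreover,
$$\mu\mid z\sim\mathcal N\big(Hz/2,\ H/(2K^2)\big).$$
Relative to the product of the uniform laws on their intervals, the marked responses have density
$$\mathbb E\Big[\prod_{i\in S}\big(1+\sigma\kappa_i\sin(\omega_i\mu_i+\theta_i)\big)\,\Big|\,z\Big],\tag{9}$$
where $\kappa_i$ and $\theta_i$ depend only on $y_i$, and $|\kappa_i|\le1/2$.

*Step 4: marked rows form small clusters.* Join two marked rows when $|\varrho_{ij}|\ge K^{-4}$. By (7) and (8), for each $i$,
$$\sum_{j:\,|\varrho_{ij}|\ge K^{-4}}p_j\le K^8\sum_jp_j\varrho_{ij}^2\le1/K .$$
A component with more than $m$ rows contains distinct rows $i_0,\dots,i_m$, each after the first being joined to an earlier one. The expected number of such sequences is at most $N\,m!\,K^{-m}=o(1)$.

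Furthermore,
$$Y_i=K^8\sum_{j\in S:\ |\varrho_{ij}|<K^{-4}}\varrho_{ij}^2$$
is a sum of independent variables in $[0,1]$, and $\mathbb EY_i\le1$. Thus $\mathbb P\{Y_i>K\}\le e^{2-K}$. With probability $1-o(1)$, every component has at most $m$ rows and all $Y_i\le K$. Fix such a set $S$.

*Step 5: reversing one cluster.* We pass from $\sigma=1$ to $\sigma=-1$ in (9) one component at a time. For the current component $\mathcal C$, let $\Phi(\mu)$ be the product of the factors outside $\mathcal C$, with their current signs.

Only products of an odd number of sines change under the reversal. Also $\omega_i\mu_i=K^2\lambda_i\langle a_i,\mu\rangle$. Hence the change in density is a linear combination, with coefficients of total modulus at most $2^m$, of terms
$$\mathbb E\big[e^{\mathrm i\langle\xi,\mu\rangle}\Phi(\mu)\mid z\big],\qquad\xi=K^2\sum_{i\in J}\pm\lambda_ia_i,$$
where $J\subset\mathcal C$ has odd cardinality. Lemma 7 gives $\|\xi\|\ge K^2$.

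The function $\Phi$ is a trigonometric polynomial. The Gaussian shift formula, which can be checked on each exponential, gives
$$\big|\mathbb E[e^{\mathrm i\langle\xi,\mu\rangle}\Phi(\mu)\mid z]\big|\le e^{-\|\xi\|^2/(4K^2)}\ \mathbb E\big[\,|\Phi(\mu+\mathrm i\xi/(2K^2))|\ \big|\ z\big].\tag{10}$$
For real $\theta,t$ and $|\kappa'|\le1/2$, put $p=1+\kappa'\sin\theta\ge1/2$. The real and imaginary parts of $1+\kappa'\sin(\theta+\mathrm it)$ have moduli at most $p\cosh t$ and $p|\sinh t|$. Therefore
$$|1+\kappa'\sin(\theta+\mathrm it)|\le p\sqrt{\cosh2t}\le p\,e^{t^2}.$$
In factor $j$ of $\Phi$, the imaginary shift is $t_j=\lambda_j\langle a_j,\xi\rangle/2$, so $|t_j|\le K^4\sum_{i\in J}|\varrho_{ij}|$. No row of $S\setminus\mathcal C$ is joined to a row of $J$. Consequently,
$$\sum_{j\in S\setminus\mathcal C}t_j^2\le m\sum_{i\in J}Y_i\le m^2K .$$
Thus (10) is at most $e^{-K^2/4+m^2K}\,\mathbb E[\Phi(\mu)\mid z]$.

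The last expectation integrates to one over the marked responses. Summing over the components bounds the total variation distance by $N2^me^{-K^2/4+m^2K}=o(1)$, as required. ∎

### 5.3 The critical dimension

**Theorem 3.** Suppose that Assumptions 1 and 2 hold, the design is $\kappa$-balanced, and $q\le N^{1-\gamma}$. Put $Q=(q^{s+1}/N^s)^{1/2}$. For every $\delta>0$ and all sufficiently large $N$, the following hold.

(i) In the worst direction,
$$c\,(1+N^{-\delta}Q)\le\sup_{x\ne0}\frac{r^*(x)}{\sqrt{h(x)}}\le C\big(1+Q(\log N)^{(s+1)/2}\big).$$

(ii) Let $x^\top\beta=\beta_j$, where $\max_i|x_{ij}|\le\kappa$ and $(X^\top X)^{-1}_{jj}\le\kappa/N$. Alternatively, let $x=N^{-1}\sum_ix_i$, where the constant vector lies in the column space of $X$. In both cases,
$$c\Big(\frac1{\sqrt N}+N^{-\delta}\Big(\frac qN\Big)^{\frac{s+1}2}\Big)\le r^*(x)\le C\Big(\frac1{\sqrt N}+\Big(\frac{q\log N}N\Big)^{\frac{s+1}2}\Big).$$

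**Proof.** Assumption 3 holds with $\gamma/2$, and $\Gamma\le CQ(\log N)^{(s+1)/2}$. Theorem 1 gives both upper bounds, since $h(x)\asymp1/N$ in (ii).

Let $h_*=q/(\kappa N)$. With positive probability, a standard Gaussian vector $g$ satisfies both $\|Hg\|^2\ge q/2$ and $|(Hg)_i|\le2\sqrt{h_i\log N}$ for all $i$. For such a $g$, put
$$v=\frac{h_*^{s/2}Hg}{2\sqrt{\log N}},\qquad x=X^\top v .$$
Then $|v_i|\le h_i^{(s+1)/2}$, so $\Lambda(x)/\sqrt{h(x)}\ge\|v\|\ge cQ/\sqrt{\log N}$. Theorem 2 with $\delta/2$ proves (i).

For (ii), take $X\Delta$ to be $h_*^{(s+1)/2}/\kappa$ times the $j$th column, or the same multiple of the all-ones vector. This gives $\Lambda(x)\ge c(q/N)^{(s+1)/2}$. ∎

**Remark 1.** With an intercept and identically distributed errors of finite variance, OLS estimates the slopes in (ii) at rate $N^{-1/2}$ for every $q$. The second term is therefore a cost of giving up that model. For example, take a panel with $n$ unit effects, $T\ge N^\gamma$ periods, and a $\pm1$ treatment that is balanced within each unit. Under Assumption 2, the minimax error for the treatment coefficient is $(nT)^{-1/2}+T^{-(s+1)/2}$, up to $N^{o(1)}$.

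**Remark 2.** SAA need not reach the critical dimension when $s\ge2$. Take $\alpha=1/2$ and $q$ groups of odd size $k=N/q$. Let the errors be $4V+V^2$, with $V$ uniform on $[-1/2,1/2]$. This law belongs to $\mathcal P$ when $M$ is large. SAA returns the group medians, which are independent, with bias $1/(4(k+2))$ and variance $O(1/k)$. Once $q^2/N\to\infty$, its error at the average feature vector is of order $q/N$, whatever $s$ is.

## 6 Conclusions

For heterogeneous errors in $\mathcal P$ and balanced designs with $q\le N^{1-\gamma}$, the dimension at which least squares accuracy is lost is $N^{s/(s+1)+o(1)}$. It does not depend on any further geometry of the design. Below it, the regression term $\sqrt{h(x)}$ of Ref. [3] can be retained without identically distributed errors. Above it, no choice of ambiguity set, radius or estimator retains this accuracy in every direction.

Several questions remain open. Our estimator uses the constants of $\mathcal P$, needs a large though bounded number of blocks, and searches over nets that may be exponentially large, so a practical version is still needed. The lower bound loses a factor $N^\delta$. Finally, our bounds need not match for unbalanced designs, or at points other than those in Theorem 3.

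## References

[1] Koenker R, Bassett G. Regression quantiles. *Econometrica*, **1978**, 46: 33–50.

[2] Qi M, Cao Y, Shen Z. Distributionally robust conditional quantile prediction with fixed design. *Management Science*, **2022**, 68: 1639–1658.

[3] Cheng B, Xie X. Distributionally robust conditional quantile prediction with Wasserstein ball. *JUSTC*, **2026**, 56.

[4] Zhang C, Mao T, Wang R. Wasserstein distributionally robust quantile regression. arXiv:2603.14991, **2026**.

[5] Welsh A H. On M-processes and M-estimation. *Annals of Statistics*, **1989**, 17: 337–361.

[6] He X, Shao Q M. On parameters of increasing dimensions. *Journal of Multivariate Analysis*, **2000**, 73: 120–135.

[7] He X, Pan X, Tan K M, et al. Smoothed quantile regression with large-scale inference. *Journal of Econometrics*, **2023**, 232: 367–388.

[8] Kato K, Galvao A F, Montes-Rojas G V. Asymptotics for panel quantile regression models with individual effects. *Journal of Econometrics*, **2012**, 170: 76–91.

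[9] Galvao A F, Gu J, Volgushev S. On the unbiased asymptotic normality of quantile regression with fixed effects. *Journal of Econometrics*, **2020**, 218: 178–215.

[10] Galvao A F, Kato K. Smoothed quantile regression for panel data. *Journal of Econometrics*, **2016**, 193: 92–112.

[11] Lei L, Bickel P J, El Karoui N. Asymptotics for high dimensional regression M-estimates: Fixed design results. *Probability Theory and Related Fields*, **2018**, 172: 983–1079.

[12] Nemirovski A. Topics in non-parametric statistics. In: *Lectures on Probability Theory and Statistics (Saint-Flour 1998)*. Berlin: Springer, **2000**.

[13] Koltchinskii V, Zhilova M. Efficient estimation of smooth functionals in Gaussian shift models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **2021**, 57: 351–386.

[14] Robins J, Li L, Tchetgen E, et al. Higher order influence functions and minimax estimation of nonlinear functionals. In: *Probability and Statistics: Essays in Honor of David A. Freedman*. IMS, **2008**: 335–421.

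[15] Dhaene G, Jochmans K. Split-panel jackknife estimation of fixed-effect models. *Review of Economic Studies*, **2015**, 82: 991–1030.

[16] Birgé L. Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **2006**, 42: 273–325.

[17] Lepski O, Nemirovski A, Spokoiny V. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, **1999**, 113: 221–253.

[18] Bruna J, Regev O, Song M J, et al. Continuous LWE. arXiv:2005.09595, **2020**.

[19] Erdős P. Extremal problems in number theory. *Proceedings of Symposia in Pure Mathematics*, **1965**, 8: 181–189.

[20] Ruzsa I Z. Essential components. *Proceedings of the London Mathematical Society*, **1987**, 54: 38–56.

[21] Tropp J A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, **2012**, 12: 389–434.

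[22] Ledoux M, Talagrand M. *Probability in Banach Spaces*. Berlin: Springer, **1991**.
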